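\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Relative Volumetric Spanners:\\ an Optimal Polynomial Mesh for Every Compact Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{polynomial mesh} of a compact set is a finite subset on which every polynomial of degree $n$ attains a fixed fraction of its maximum. In dimension $d$, meshes of the optimal size $O(n^d)$ were known for convex bodies and for some other regular domains. The bound for general compact sets was $O((n\log n)^d)$.

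We prove that every compact subset of $\RR^d$ or $\CC^d$ has an optimal mesh. Its size can be taken to be $1+\delta$ times the dimension of the polynomial space, with a constant that depends only on $d$ and $\delta$. The same number of weighted points discretizes the $L_p$ norm of polynomials under an arbitrary measure, with a constant independent of $p\ge 1$. Both results come from a relative version of the volumetric spanners of Hazan, Karnin and Meka.
\end{abstract}

\section{Introduction}

To fit, bound or maximize a polynomial over a set $K$, one usually replaces $K$ by finitely many of its points. This is safe if a polynomial that is small on the chosen points is small on all of $K$. The number of points must be at least the dimension of the space of polynomials. On an interval, a constant multiple of that number suffices. The question studied here is whether the same is true on every compact set.

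Let $\PP_n$ be the space of complex polynomials of total degree at most $n$ in $d$ variables. For $K\subseteq\CC^d$, write $\|f\|_K=\sup_K|f|$ and
$$H_K(n)=\dim \PP_n|_K\le\binom{n+d}{d}.$$
Calvi and Levenberg \cite{CL08} introduced \emph{admissible meshes}: sequences of small finite sets $S_n\subseteq K$ such that $\|f\|_K\le C\|f\|_{S_n}$ for all $f\in\PP_n$, with $C$ independent of $n$. Kro\'o \cite{Kroo11} called a mesh \emph{optimal} if $|S_n|=O(n^d)$. He constructed optimal meshes for polytopes and for smooth star-like domains, and conjectured that every convex body has one. He proved this in the plane \cite{Kroo19}, and Dai and Prymak \cite{DP24} proved it in all dimensions. Piazzon \cite{Piazzon16} treated domains with $C^{1,1}$ boundary. These constructions depend on the geometry of the boundary. For arbitrary compact sets, Bloom, Bos, Calvi and Levenberg \cite{BBCL12} obtained $O((n\log n)^d)$ points. To our knowledge, it has remained open whether the logarithm is needed.

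In this paper we remove the logarithm, with no assumption on the set. We start from the \emph{volumetric spanners} of Hazan, Karnin and Meka \cite{HKM}, which were designed for exploration in bandit problems. They are built in two steps: take weights that are extremal for a volume, and then prune them by spectral sparsification. We apply the same two steps to a \emph{ratio} of two volumes, and call the result a {\bf relative volumetric spanner}.

\paragraph{Polynomial Meshes}
The main result is the following.

\begin{theorem}\label{thm:mesh}
Let $K\subseteq\CC^d$ be a nonempty compact set, $n\ge1$ and $0<\delta\le1$. There is a set $S\subseteq K$ with $|S|\le\lceil(1+\delta)H_K(n)\rceil$ such that
$$\|f\|_K\le C_{d,\delta}\,\|f\|_S\quad\text{for all } f\in\PP_n,\qquad\text{where }\ C_{d,\delta}=\frac{15}{\delta}\Big(\frac{5d}{\delta}\Big)^{d/2}.$$
\end{theorem}

Subsets of $\RR^d$ are a special case. One cannot take $\delta=0$, even on an interval, since by Faber's theorem any $n+1$ nodes have Lebesgue constant $\Omega(\log n)$. We are not aware of an earlier bound with leading factor $1+\delta$ even for general convex bodies. In Section~\ref{sec:mesh} we also obtain the constant $1+\eps$ for real sets with $550(9n/\sqrt\eps)^d$ points. For fixed $d$, this is the correct order in both $n$ and $\eps$.

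The method also gives the corresponding statement for integral norms, known as a Marcinkiewicz--Zygmund inequality.

\begin{theorem}\label{thm:mz}
Let $\mu$ be a Borel probability measure on $\CC^d$ with support $K$. Let $1\le p<\infty$, $n\ge1$ and $0<\delta\le1$, and assume $\PP_n\subseteq L_p(\mu)$. There are a set $S\subseteq K$ with $|S|\le\lceil(1+\delta)H_K(n)\rceil$ and weights $\lambda_x>0$ such that
$$\|f\|_{L_p(\mu)}\le\Big(\sum_{x\in S}\lambda_x|f(x)|^p\Big)^{1/p}\le C_{d,\delta}^4\,\|f\|_{L_p(\mu)}\quad\text{for all }f\in\PP_n.$$
\end{theorem}

Inequalities of this kind with $O(n^d)$ points are known for doubling weights on standard domains; see \cite{MT00} for the interval. For an arbitrary measure one can use results on general $N$-dimensional subspaces of $L_p$. These give $O(N)$ points for $p=2$ \cite{BSS12} and for $p=1$ \cite{RR26}, while for $p>2$ a general subspace may need on the order of $N^{p/2}$ points (see \cite{BLM89}). For polynomials, the exponent can be lowered by passing to powers of $f$, as in \cite{Sch11}, but the number of points then grows like $(pn)^d$. In Theorem~\ref{thm:mz}, neither the number of points nor the constant depends on $p$.

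\subsection{Relative Volumetric Spanners}

The structural theorem of \cite{HKM} states that every compact subset of $\RR^k$ contains $12k$ points, possibly repeated, that represent each of its elements with a coefficient vector of Euclidean norm at most one. For a $k$-dimensional space of functions, this gives $O(k)$ points that control the uniform norm within a factor $O(\sqrt k)$; see also \cite{KPUU}. The factor can be made constant by applying the bound to $f^j$ with $j$ of order $\log k$, and that is the source of the logarithm. We avoid it by comparing two ellipsoids with each other.

Let $X$ be a finite set and let $u=(u_x)_{x\in X}$ be a family of vectors. For weights $s:X\to[0,\infty)$, put
$$\mE_u(s)=\Big\{\sum_x c_x\sqrt{s_x}\,u_x\ :\ \sum_x|c_x|^2\le1\Big\}.$$
Let $\|\cdot\|_{u,s}$ be the norm with this unit ball, taken to be infinite outside its span. For $A\subseteq X$, let $\rk_u(A)$ be the dimension of the span of $\{u_x:x\in A\}$.

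\begin{definition}[Relative Volumetric Spanners]
Let $u$ and $v$ be two families of nonzero vectors indexed by $X$. The weights $s$ form a \emph{volumetric spanner of $u$ relative to $v$}, with \emph{stretch} $\rho$, if for every $x\in X$ the norm $\|u_x\|_{u,s}$ is finite and
$$\|u_x\|_{u,s}\le\rho\,\|v_x\|_{v,s}.$$
The \emph{size} of the spanner is the number of nonzero weights.
\end{definition}

\begin{definition}
Let $u$ and $v$ be families of nonzero vectors, indexed by $X$, that span $\CC^k$ and $\CC^l$ respectively, where $l\le k$. The pair $(u,v)$ is \emph{$D$-dominated} if $\rk_u(A)\le D\rk_v(A)$ for all $A\subseteq X$.
\end{definition}

This condition involves only ranks, and yet it is enough for a metric conclusion. Throughout the paper we use the increasing function
$$\gamma(\theta)=\frac{1+\sqrt{2\theta}}{1-\sqrt\theta},\qquad 0<\theta<1 .$$

\begin{theorem}\label{thm:spanner}
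Let $(u,v)$ be $D$-dominated, let $r>k$ be an integer, and let $\rho>\gamma(k/r)\sqrt D$. Then $u$ has a volumetric spanner relative to $v$ of size at most $r$ and stretch $\rho$.
\end{theorem}

To see the connection with \cite{HKM}, take $v_x=1$, $D=k$ and $r=2k$. Scale the weights so that they sum to $\rho^2=O(k)$. Then every $u_x$ lies in $\mE_u(s)$, and rounding the weights up gives an ordinary volumetric spanner of size $O(k)$. For meshes, $u_x$ and $v_x$ will be the evaluations at $x$ of polynomials of degrees $m+n$ and $m$. If $m$ is proportional to $n$, then $D$ is bounded independently of $n$.

The step from such a comparison to a mesh is due to Bos and Vianello \cite{BV19}. They bound the mesh constant of a set of quadrature nodes by the square root of a ratio of two Christoffel functions, and this ratio must then be estimated for the domain at hand. The new point here is that the measure can always be \emph{chosen} to make the ratio bounded.

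\subsection{Spanners for Integral Norms}

Call $f:X\to\CC$ a \emph{multiplier} of $(u,v)$ if there is a linear map $T$ with $Tu_x=f(x)v_x$ for all $x$. In the example above, every polynomial of degree at most $n$ is a multiplier. A relative spanner controls the uniform norm of all multipliers (Lemma~\ref{lem:mult}). By giving separate weights to $u$ and $v$, we can control their $L_p$ norms as well.

\begin{theorem}\label{thm:lp}
Under the assumptions of Theorem~\ref{thm:spanner}, let $1\le p<\infty$ and $\mu:X\to(0,\infty)$. There are weights $\lambda_x\ge0$, at most $r$ of them nonzero, such that every multiplier $f$ satisfies
$$\sum_x\mu_x|f(x)|^p\le\sum_x\lambda_x|f(x)|^p\le\rho^{4p}\sum_x\mu_x|f(x)|^p .$$
\end{theorem}

\subsection{Structure of the paper}

Section~\ref{sec:prelim} collects three known tools. Theorems~\ref{thm:spanner} and~\ref{thm:lp} are proved in Sections~\ref{sec:exist} and~\ref{sec:lp}. Section~\ref{sec:alg} gives a greedy algorithm for finite sets. Section~\ref{sec:mesh} derives Theorems~\ref{thm:mesh} and~\ref{thm:mz}, their versions with constant $1+\eps$, and an extension to exponential sums.

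\section{Preliminaries}\label{sec:prelim}

We use the following notation.
\begin{itemize}
\item $|z|$ is the Euclidean norm, and $\preceq$ is the semidefinite order. Logarithms are natural.
\item $G_u(s)=\sum_x s_xu_xu_x^*$. If this matrix is invertible, then $\|z\|_{u,s}^2=z^*G_u(s)^{-1}z$. In general, $G_u(s)\preceq c^2G_u(s')$ implies $\mE_u(s)\subseteq c\,\mE_u(s')$.
\item For $t\in\RR^X$, $e^t$ denotes the weights $e^{t_x}$, and $\one$ denotes the weights that are all equal to one.
\item A family $(a_x)$ is \emph{isotropic} if $\sum_xa_xa_x^*=I$. If $u$ is a spanning family and $w>0$, then the vectors $a_x=\sqrt{w_x}\,G_u(w)^{-1/2}u_x$ are isotropic, and $|a_x|^2=w_x\|u_x\|_{u,w}^2$. We call them the \emph{normalization} of $u$ by $w$.
\end{itemize}

\subsection{Determinants and Ranks}

Let $u$ span $\CC^k$. Let $m_u>0$ be the minimum of $|\det(u_x)_{x\in B}|^2$ over all $B\subseteq X$ that index a basis. For $t\in[0,\infty)^X$, put
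$$R_u(t)=\int_0^\infty\rk_u(\{x:t_x>\theta\})\,d\theta .$$
Estimates like the next one are familiar from work on radial isotropic position \cite{Barthe98}.

\begin{lemma}\label{lem:det}
The function $t\mapsto\log\det G_u(e^t)$ is smooth and convex on $\RR^X$, and its partial derivatives are $e^{t_x}\|u_x\|_{u,e^t}^2$. For $t\ge0$,
$$m_u\,e^{R_u(t)}\le\det G_u(e^t)\le\det G_u(\one)\,e^{R_u(t)}.$$
\end{lemma}

\begin{proof}
The derivatives follow from Jacobi's formula. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
\det G_u(e^t)=\sum_{B\text{ a basis}}|\det(u_x)_{x\in B}|^2\exp\Big(\sum_{x\in B}t_x\Big),
\end{equation}
which gives convexity. For $t\ge0$ and any basis $B$,
$$\sum_{x\in B}t_x=\int_0^\infty|B\cap\{x:t_x>\theta\}|\,d\theta\le R_u(t).$$
Equality holds for a basis chosen greedily in order of decreasing $t_x$. Both bounds now follow from \eqref{eq:cb}.
\end{proof}

\subsection{Spectral Sparsification}

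We need a form of the theorem of Batson, Spielman and Srivastava \cite{BSS12} that handles two families at once. It combines the variants in \cite{BDM14} and \cite{CHS16}. Appendix~\ref{app:bss} gives the proof over $\CC$.

\begin{lemma}\label{lem:bss}
Let $(a_x)_{x\in X}$ in $\CC^k$ and $(b_x)_{x\in X}$ in $\CC^l$ be isotropic, let $l\le k<r$ be integers, and let $\gamma=\gamma(k/r)$. There are $\sigma_x\ge0$, at most $r$ of them nonzero, such that
$$I\preceq\sum_x\sigma_xa_xa_x^*\preceq\gamma^2I\qquad\text{and}\qquad\sum_x\sigma_xb_xb_x^*\preceq\gamma^2I .$$
\end{lemma}

\subsection{Hilbert Functions}

The only property of polynomials that the main theorems use is a weak form of Macaulay's classical bound on the growth of Hilbert functions.

\begin{lemma}\label{lem:hilbert}
For every $A\subseteq\CC^d$ and all integers $m,n\ge0$,
$$H_A(m+n)\le\Big(1+\frac n{m+1}\Big)^dH_A(m).$$
\end{lemma}

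\begin{proof}
Order the monomials by degree, breaking ties lexicographically. Call a monomial \emph{standard} if, as a function on $A$, it is not a linear combination of smaller monomials. The standard monomials of degree at most $m$ form a basis of $\PP_m|_A$. A multiple of a nonstandard monomial is nonstandard, because the order is preserved by multiplication.

Let $B_m$ be the set of nonnegative integer vectors $(\alpha_0,\dots,\alpha_d)$ with sum $m$ for which $z_1^{\alpha_1}\cdots z_d^{\alpha_d}$ is standard. Then $|B_m|=H_A(m)$. If $\alpha\in B_{m+1}$ and $\alpha_i>0$, then $\alpha-e_i\in B_m$. Hence
$$(m+1)|B_{m+1}|=\sum_{i=0}^d\sum_{\alpha\in B_{m+1}}\alpha_i\le\sum_{i=0}^d\sum_{\beta\in B_m}(\beta_i+1)=(m+d+1)|B_m| .$$
So $H_A(m)/\binom{m+d}d$ is nonincreasing in $m$. Finally,
$$\binom{m+n+d}d\Big/\binom{m+d}d=\prod_{i=1}^d\Big(1+\frac n{m+i}\Big)\le\Big(1+\frac n{m+1}\Big)^d.$$
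\end{proof}

\section{Existence of Relative Spanners}\label{sec:exist}

We first find weights of small stretch, ignoring their size. The next lemma plays the role that John's theorem plays in \cite{HKM}.

\begin{lemma}\label{lem:balance}
Let $(u,v)$ be $D$-dominated and let $D'>D$. There are weights $w>0$ such that $\|u_x\|_{u,w}^2\le D'\|v_x\|_{v,w}^2$ for all $x\in X$.
\end{lemma}

\begin{proof}
On the orthant $[0,\infty)^X$, consider
$$F(t)=\log\det G_u(e^t)-D'\log\det G_v(e^t).$$
Domination gives $R_u(t)\le DR_v(t)$. Since no $v_x$ is zero, we also have $R_v(t)\ge\max_xt_x$. By Lemma~\ref{lem:det},
\begin{equation}\label{eq:coercive}
F(t)\le\log\det G_u(\one)-D'\log m_v-(D'-D)\max_xt_x .
\end{equation}
So $F$ attains its maximum on the orthant at some point $t$. Each coordinate can be increased without leaving the orthant, so every partial derivative at $t$ is at most zero. For $w=e^t$ this says that
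$$w_x\big(\|u_x\|_{u,w}^2-D'\|v_x\|_{v,w}^2\big)\le0\qquad\text{for all }x.$$
\end{proof}

These weights are positive on all of $X$, so the next step is to prune them.

\begin{proof}[Proof of Theorem~\ref{thm:spanner}]
Let $\gamma=\gamma(k/r)$ and $D'=(\rho/\gamma)^2>D$. Take $w$ from Lemma~\ref{lem:balance}. Apply Lemma~\ref{lem:bss} to the normalizations of $u$ and $v$ by $w$, and put $s_x=\sigma_xw_x$. At most $r$ of these weights are nonzero, and
$$G_u(s)\succeq G_u(w),\qquad G_v(s)\preceq\gamma^2G_v(w).$$
Therefore $\|u_x\|_{u,s}\le\|u_x\|_{u,w}\le\sqrt{D'}\,\|v_x\|_{v,w}\le\gamma\sqrt{D'}\,\|v_x\|_{v,s}$ for all $x$.
\end{proof}

The following is the argument of \cite{BV19}, in the language of spanners.

\begin{lemma}\label{lem:mult}
Let $S$ be the support of a volumetric spanner $s$ of $u$ relative to $v$ with stretch $\rho$. Then $\|f\|_X\le\rho\|f\|_S$ for every multiplier $f$.
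\end{lemma}

\begin{proof}
Fix $x$ with $f(x)\ne0$, and write $u_x=\sum_{y\in S}c_y\sqrt{s_y}\,u_y$ with $|c|=\|u_x\|_{u,s}$. Applying the map $T$ associated with $f$ gives
$$f(x)v_x=\sum_{y\in S}c_yf(y)\sqrt{s_y}\,v_y .$$
Thus $\|v_x\|_{v,s}$ is finite, and
$$|f(x)|\,\|v_x\|_{v,s}\le\|f\|_S\,\|u_x\|_{u,s}\le\rho\,\|f\|_S\,\|v_x\|_{v,s}.$$
Since $v_x\ne0$, we may divide by $\|v_x\|_{v,s}$.
\end{proof}

\section{Relative Spanners for Integral Norms}\label{sec:lp}

In this section we prove Theorem~\ref{thm:lp}. We choose coordinates in which the $L_p$ norm of a multiplier is comparable to the Schatten $p$-norm of its linear map. This comparison survives sparsification. The first step combines Lemma~\ref{lem:balance} with a change of density in the spirit of Lewis \cite{Lewis78}.

\begin{lemma}\label{lem:density}
Let $(u,v)$ be $D$-dominated, $D'>D$, $1\le p<\infty$ and $\mu:X\to(0,\infty)$. There are $\tau,t\in\RR^X$ with the following property. Let $(a_x)$ be the normalization of $u$ by $e^\tau$, let $(b_x)$ be the normalization of $v$ by $e^t$, and let $h_x=e^{(\tau_x-t_x)/2}$. Then for all $x$,
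$$\mu_x=|a_x|^2h_x^p\qquad\text{and}\qquad|a_x|^2\le D'|b_x|^2 .$$
\end{lemma}

\begin{proof}
Define
$$\Phi(t,\tau)=\log\det G_u(e^\tau)+\frac2p\sum_x\mu_x\,e^{p(t_x-\tau_x)/2}.$$
Fix $t$. We claim that $\Phi(t,\tau)\to\infty$ as $|\tau|\to\infty$. Put $\tau^+=\max(0,\max_x\tau_x)$ and $\tau^-=\max(0,-\min_x\tau_x)$. Every $u_x$ is nonzero, so it belongs to a basis. By \eqref{eq:cb}, the first term of $\Phi$ is therefore at least $\log m_u+\tau^+-k\tau^-$. The second term is at least $c\,(e^{p\tau^-/2}-1)$, where $c>0$ does not depend on $\tau$. This proves the claim.

By Lemma~\ref{lem:det} and the positivity of $\mu$, the Hessian of $\Phi$ in $\tau$ is positive definite. Hence there is a unique minimizer $\tau(t)$, and it is smooth in $t$ by the implicit function theorem. The condition $\partial\Phi/\partial\tau_x=0$ reads
\begin{equation}\label{eq:lewis}
|a_x|^2=\mu_xh_x^{-p}.
\end{equation}
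Let $\Psi(t)=\Phi(t,\tau(t))$. By the chain rule and \eqref{eq:lewis}, $\partial\Psi/\partial t_x=\mu_xh_x^{-p}=|a_x|^2$. Moreover,
$$\Psi(t)\le\Phi(t,t)=\log\det G_u(e^t)+\frac2p\sum_x\mu_x .$$
Together with \eqref{eq:coercive}, this shows that $\Psi(t)-D'\log\det G_v(e^t)$ attains its maximum on $[0,\infty)^X$. At a maximizer $t$, its partial derivatives $|a_x|^2-D'|b_x|^2$ are all at most zero. This $t$ and $\tau=\tau(t)$ have both required properties.
\end{proof}

Let $\|M\|_p$ denote the $\ell_p$ norm of the singular values of a matrix $M$. The next lemma is a finite analogue of the Schatten class criteria for Toeplitz operators \cite{Luecking87}.

\begin{lemma}\label{lem:schatten}
Let $\gamma,\omega\ge1$ and $1\le p<\infty$. Let $(a_y)$ and $(b_y)$ be finite families of nonzero vectors such that
$$I\preceq\sum_ya_ya_y^*\preceq\gamma^2I,\qquad\sum_yb_yb_y^*\preceq\gamma^2I,\qquad|a_y|\le\omega|b_y|\ \text{ for all }y.$$
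If a matrix $M$ and scalars $g_y$ satisfy $Ma_y=g_yb_y$ for all $y$, then
$$\gamma^{-2p}\omega^{1-p}\,\|M\|_p^p\le\sum_y|a_y|^2|g_y|^p\le\gamma^2\omega^{p+1}\,\|M\|_p^p .$$
\end{lemma}

\begin{proof}
Put $N_a=\sum_y|a_y|^2|g_y|^p$ and $N_b=\sum_y|b_y|^2|g_y|^p$. We may assume $M\ne0$. Let $M=\sum_j\nu_j\xi_j\eta_j^*$ be a singular value decomposition.

For the upper bound, let $c_{jy}=|\xi_j^*b_y|\,|\eta_j^*a_y|$. By Cauchy--Schwarz,
$$\sum_jc_{jy}\le|a_y||b_y|\le\omega|b_y|^2,\qquad\sum_yc_{jy}\le\gamma^2 .$$
We have $|g_y||b_y|^2=|b_y^*Ma_y|\le\sum_j\nu_jc_{jy}$. H\"older's inequality gives
$$|g_y|^p|b_y|^{2p}\le(\omega|b_y|^2)^{p-1}\sum_j\nu_j^pc_{jy}.$$
Dividing by $|b_y|^{2p-2}$ and summing over $y$, we obtain
\begin{equation}\label{eq:Nb}
N_b\le\gamma^2\omega^{p-1}\|M\|_p^p .
\end{equation}
The upper bound follows because $N_a\le\omega^2N_b$.

For the lower bound, let $G=\sum_ya_ya_y^*$ and $\tilde a_y=G^{-1}a_y$. Then
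$$M=\sum_yg_yb_y\tilde a_y^*,\qquad\sum_y\tilde a_y\tilde a_y^*=G^{-1}\preceq I,\qquad|\tilde a_y|\le|a_y| .$$
The numbers $\tilde c_{jy}=|\xi_j^*b_y|\,|\eta_j^*\tilde a_y|$ therefore satisfy $\sum_y\tilde c_{jy}\le\gamma$ and $\sum_j\tilde c_{jy}\le|a_y||b_y|$. Also $\nu_j=\xi_j^*M\eta_j\le\sum_y|g_y|\tilde c_{jy}$. By H\"older's inequality and then Cauchy--Schwarz,
$$\|M\|_p^p\le\gamma^{p-1}\sum_y|a_y||b_y||g_y|^p\le\gamma^{p-1}\sqrt{N_aN_b}.$$
Squaring and using \eqref{eq:Nb} gives $\|M\|_p^p\le\gamma^{2p}\omega^{p-1}N_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\gamma=\gamma(k/r)$ and $\omega=\rho/\gamma>\sqrt D\ge1$. Apply Lemma~\ref{lem:density} with $D'=\omega^2$, and then take $\sigma$ from Lemma~\ref{lem:bss} for the families $(a_x)$ and $(b_x)$.

Let $f$ be a multiplier with linear map $T$. The matrix $M=G_v(e^t)^{-1/2}\,T\,G_u(e^\tau)^{1/2}$ satisfies $Ma_x=g_xb_x$, where $g_x=h_xf(x)$. Note that $|a_x|^2|g_x|^p=\mu_x|f(x)|^p$.

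We use Lemma~\ref{lem:schatten} twice with this same $M$. The first use is for the isotropic families $(a_x)$ and $(b_x)$, with $1$ in place of $\gamma$. The second is for the families $(\sqrt{\sigma_x}\,a_x)$ and $(\sqrt{\sigma_x}\,b_x)$ on the support of $\sigma$. They give
\begin{align*}
\omega^{1-p}\|M\|_p^p&\le\sum_x\mu_x|f(x)|^p\le\omega^{p+1}\|M\|_p^p,\\
\gamma^{-2p}\omega^{1-p}\|M\|_p^p&\le\sum_x\sigma_x\mu_x|f(x)|^p\le\gamma^2\omega^{p+1}\|M\|_p^p .
\end{align*}
So the second sum lies between $\rho^{-2p}$ and $\rho^{2p}$ times the first. Take $\lambda_x=\rho^{2p}\sigma_x\mu_x$.
\end{proof}

\section{Computing Relative Spanners for Discrete Sets}\label{sec:alg}

Lemma~\ref{lem:balance} maximizes a difference of two convex functions. If we give up a factor $\sqrt2$ in the stretch, a greedy procedure can take the place of this maximization.

\begin{algorithm}[h!]
\caption{Relative volumetric spanner}\label{alg:greedy}
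\begin{algorithmic}[1]
\STATE Input: a $D$-dominated pair $(u,v)$ and an integer $r>k$. Set $w\leftarrow\one$.
\WHILE{some $x$ satisfies $\|u_x\|_{u,w}^2>2D\|v_x\|_{v,w}^2$}
\STATE $w_x\leftarrow w_x+\|u_x\|_{u,w}^{-2}$
\ENDWHILE
\STATE Compute $\sigma$ from Lemma~\ref{lem:bss} for the normalizations of $u$ and $v$ by $w$.
\RETURN the weights $\sigma_xw_x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Suppose that the entries of the vectors $v_x$ are Gaussian integers. Then the loop of Algorithm~\ref{alg:greedy} ends after at most $6D\log\det G_v(\one)$ iterations. The output is a relative spanner of size at most $r$ and stretch $\gamma(k/r)\sqrt{2D}$.
\end{theorem}

\begin{proof}
Consider the potential $\log\det G_u(w)-D\log\det G_v(w)$. We always have $w\ge\one$, and integrality gives $m_v\ge1$. By Lemma~\ref{lem:det}, the potential never exceeds $\log\det G_u(\one)$. Its total increase is thus at most $D\log\det G_v(\one)$.

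By the matrix determinant lemma, one iteration doubles $\det G_u(w)$ and multiplies $\det G_v(w)$ by at most $1+1/(2D)$. It therefore raises the potential by at least $\log2-1/2>1/6$. The stretch is bounded as in the proof of Theorem~\ref{thm:spanner}.
\end{proof}

Each iteration takes $O(|X|k^2)$ arithmetic operations. The proof in Appendix~\ref{app:bss} finds $\sigma$ in $r$ further rounds of the same cost.

\section{Polynomial Meshes}\label{sec:mesh}

We now pass from vectors to functions. Let $U,V,W$ be finite-dimensional spaces of complex functions on a nonempty set $K$, with the following two properties.
\begin{enumerate}
\item $V$ contains the constants, the functions in $W$ have no common zero, and $fg\in U$ for all $f\in V$ and $g\in W$.
\item $\dim U|_A\le D\dim W|_A$ for every finite $A\subseteq K$.
\end{enumerate}

\begin{theorem}\label{thm:general}
Let $r>k=\dim U$ be an integer and let $C>\gamma(k/r)\sqrt D$.
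\begin{enumerate}
\item[(a)] Let $h:K\to[0,\infty)$ be such that $hf$ is bounded for every $f\in V$. There is $S\subseteq K$ with $|S|\le r$ such that $\|hf\|_K\le C\|hf\|_S$ for all $f\in V$.
\item[(b)] Let $1\le p<\infty$ and let $\mu$ be a probability measure on $K$ with $V\subseteq L_p(\mu)$. There is a measure $\lambda$ supported on at most $r$ points of $K$ such that $\|f\|_{L_p(\mu)}\le\|f\|_{L_p(\lambda)}\le C^4\|f\|_{L_p(\mu)}$ for all $f\in V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\rho$ with $\gamma(k/r)\sqrt D<\rho<C$. For a nonempty finite set $X\subseteq K$, choose bases $(\phi_i)$ of $U|_X$ and $(\psi_j)$ of $W|_X$. Put $u_x=(\phi_i(x))_i$ and $v_x=(\psi_j(x))_j$. Both families are spanning. Since $W\subseteq U$ and $W$ has no common zero, all these vectors are nonzero, and $\dim W|_X\le\dim U|_X\le k$. We have $\rk_u(A)=\dim U|_A$ and $\rk_v(A)=\dim W|_A$, so the pair is $D$-dominated.

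For $f\in V$, write $f\psi_j=\sum_iT_{ji}\phi_i$ on $X$. Then $Tu_x=f(x)v_x$, so $f$ is a multiplier. It remains to choose $X$.

(a) We may assume that $h$ is not identically zero. The open sets $\{g:|g(x)|>\rho/C\}$, for $x\in K$, cover the unit sphere of $hV$ in the uniform norm. A finite subcover gives a finite set $X$ on which $h>0$ and for which $\|hf\|_K\le(C/\rho)\|hf\|_X$ for all $f\in V$. Replacing $u_x$ by $h(x)u_x$ changes no rank and makes $hf$ a multiplier. Now apply Theorem~\ref{thm:spanner} and Lemma~\ref{lem:mult}.

(b) Let $\mu_j$ be the empirical measure of the first $j$ points of an i.i.d.\ sequence drawn from $\mu$. Let $V_0$ be the subspace of functions in $V$ that vanish $\mu$-almost everywhere, and let $V_1$ be a complement of it. Almost surely, all functions in $V_0$ vanish at all the sample points. By the law of large numbers, almost surely $\|f\|_{L_p(\mu_j)}\to\|f\|_{L_p(\mu)}$ for all $f$ in a countable dense subset of $V_1$ that contains a basis. These seminorms are bounded on the basis, so they are uniformly Lipschitz. The convergence is therefore uniform on the unit sphere of $V_1$.

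Thus, with $\theta=(C/\rho)^2>1$, some finitely supported measure $\mu_j$ satisfies
$$\theta^{-1}\|f\|_{L_p(\mu)}\le\|f\|_{L_p(\mu_j)}\le\theta\|f\|_{L_p(\mu)}\qquad\text{for all }f\in V.$$
Apply Theorem~\ref{thm:lp} to $\mu_j$ on its support, and multiply the resulting weights by $\theta^p$. The lower constant becomes $1$, and the upper constant is $\theta^2\rho^4=C^4$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:mesh} and~\ref{thm:mz}}

For an integer $m\ge0$, take $V=\PP_n|_K$, $W=\PP_m|_K$ and $U=\PP_{m+n}|_K$. By Lemma~\ref{lem:hilbert}, Theorem~\ref{thm:general} applies with
\begin{equation}\label{eq:Dk}
D=\Big(1+\frac n{m+1}\Big)^d,\qquad k=H_K(m+n)\le\Big(1+\frac m{n+1}\Big)^dH_K(n).
\end{equation}
A small $m$ gives few points, and a large $m$ gives a small constant.

\begin{proof}[Proof of Theorems~\ref{thm:mesh} and~\ref{thm:mz}]
Let $m=\lfloor\delta n/(4d)\rfloor$ and $r=\lceil(1+\delta)H_K(n)\rceil$. By \eqref{eq:Dk},
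$$D\le(1+4d/\delta)^d\le(5d/\delta)^d,\qquad k\le e^{\delta/4}H_K(n)\le(1+\delta/3)H_K(n).$$
Hence $k/r\le(1+\delta/3)/(1+\delta)\le1-\delta/3$, which gives $1-\sqrt{k/r}\ge\delta/6$. It follows that
$$\gamma(k/r)\le\frac{6(1+\sqrt2)}{\delta}<\frac{15}{\delta},$$
so $C_{d,\delta}>\gamma(k/r)\sqrt D$. Part (a) of Theorem~\ref{thm:general}, with $h=1$, gives Theorem~\ref{thm:mesh}. Part (b) gives Theorem~\ref{thm:mz}.
\end{proof}

The same proof gives Theorem~\ref{thm:mesh} for the weighted norm $\|hf\|_K$, for any bounded weight $h\ge0$ and with the same constant.

\subsection{Meshes with Constant Close to One}

\begin{corollary}\label{cor:fine}
Let $n\ge1$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Every nonempty compact $K\subseteq\CC^d$ has a subset $S$ with $|S|\le550(9n/\eps)^d$ such that $\|f\|_K\le(1+\eps)\|f\|_S$ for all $f\in\PP_n$. If $K\subseteq\RR^d$, then $550(9n/\sqrt\eps)^d$ points suffice.
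\item[(b)] The inequality of Theorem~\ref{thm:mz} holds with $1+\eps$ in place of $C_{d,\delta}^4$ for some $S$ with $|S|\le\lceil1600\,\eps^{-2}(10d/\eps)^dH_K(n)\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We first obtain the constant $2$ in an arbitrary degree $q$. Use \eqref{eq:Dk} with $q$ in place of $n$, with $m=dq$ and $r=200k$. Then $D<e$ and $\gamma(1/200)\sqrt e<2$. Also
$$k\le\binom{(d+1)q+d}d\le\big(e(1+1/d)(q+1)\big)^d\le e^{d+1}(q+1)^d.$$
So there is a set $S$ of at most $550(e(q+1))^d$ points with $\|g\|_K\le2\|g\|_S$ for all $g\in\PP_q$.

Now let $f\in\PP_n$ with $\|f\|_S\le1$, where $q=jn$. In the complex case take $j=\lceil1/\eps\rceil$ and $g=f^j$. This gives $\|f\|_K\le2^{1/j}\le1+\eps$, and $e(q+1)\le9n/\eps$.

In the real case we may assume that $f$ is real, by considering $\mathrm{Re}(e^{i\varphi}f)$ for all $\varphi$. As in \cite{Barvinok14}, we compose with a Chebyshev polynomial. Take $j=\lceil1/\sqrt\eps\rceil$ and $g=T_j(f)$, so that $\|g\|_S\le1$ and $\|g\|_K\le2$. Since $|T_j(y)|\ge1+j^2(|y|-1)$ for real $|y|\ge1$, we get $\|f\|_K\le1+j^{-2}\le1+\eps$. Here $e(q+1)\le9n/\sqrt\eps$.

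(b) Take $m=\lceil8d/\eps\rceil n$ and $r=\lceil1600k/\eps^2\rceil$. By \eqref{eq:Dk}, $\sqrt D\le e^{\eps/16}$ and $k\le(10d/\eps)^dH_K(n)$. Moreover,
$$\log\gamma(k/r)\le\Big(\sqrt2+\frac{40}{39}\Big)\frac{\eps}{40}<\frac{\eps}{16}.$$
So Theorem~\ref{thm:general}(b) applies with $C=e^{\eps/8}$, and $C^4\le1+\eps$.
\end{proof}

For fixed $d$, the real bound in (a) has the correct order for every $K$ of positive Lebesgue measure, when $n\ge2$ and $\eps$ is small. To see this, scale $K$ to have diameter one, and let $j$ be the largest odd integer with $j\le n+1$. The formula $\chi(\sin\varphi)=\sin(j\varphi)/(j\sin\varphi)$ defines an even polynomial of degree $j-1$ with $\chi(0)=1$. The usual estimates for the Dirichlet kernel give $|\chi(y)|\le1-c\min(1,n^2y^2)$ on $[-1,1]$, for an absolute constant $c>0$. Testing with the polynomials $x\mapsto\chi(|x-z|)$ shows that $S$ must have a point within distance $O(\sqrt\eps/n)$ of every $z\in K$.

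\subsection{Exponential Sums}

For a finite set $\Lambda\subseteq\CC^d$, let $E(\Lambda)$ be the span of the functions $z\mapsto e^{\lambda\cdot z}$ with $\lambda\in\Lambda$. This includes trigonometric polynomials with an arbitrary spectrum. For these spaces, a single sumset bound is enough.

\begin{corollary}
Let $\Lambda,\Gamma\subseteq\CC^d$ be nonempty finite sets with $0\in\Lambda$ and $|\Lambda+\Gamma|\le D|\Gamma|$. For every nonempty $K\subseteq\CC^d$, both conclusions of Theorem~\ref{thm:general} hold for $V=E(\Lambda)|_K$, with $r=2|\Lambda+\Gamma|$ and $C=7\sqrt D$.
\end{corollary}

\begin{proof}
Following Petridis \cite{Petridis12}, choose a nonempty $\Gamma'\subseteq\Gamma$ that minimizes $D_0=|\Lambda+\Gamma'|/|\Gamma'|$. Then $D_0\le D$. Take $W=E(\Gamma')|_K$ and $U=E(\Lambda+\Gamma')|_K$. Since $\gamma(1/2)<7$, only the rank condition needs proof.

Order $\CC^d=\RR^{2d}$ lexicographically; this order is translation invariant. Distinct exponentials are linearly independent on $\CC^d$, so every nonzero exponential sum has a largest frequency. Fix a finite $A\subseteq K$. Let $\Gamma_0$ be the set of largest frequencies of the nonzero elements of $E(\Gamma')$ that vanish on $A$. By Gaussian elimination, $\dim W|_A=|\Gamma'|-|\Gamma_0|$.

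Multiplying these elements by $e^{\lambda\cdot z}$, for $\lambda\in\Lambda$, gives elements of $E(\Lambda+\Gamma')$ that vanish on $A$. Every point of $\Lambda+\Gamma_0$ occurs as the largest frequency of one of them. By minimality, $|\Lambda+\Gamma_0|\ge D_0|\Gamma_0|$. Hence
$$\dim U|_A\le|\Lambda+\Gamma'|-|\Lambda+\Gamma_0|\le D_0\big(|\Gamma'|-|\Gamma_0|\big)\le D\dim W|_A .$$
\end{proof}

\paragraph{Discussion:}
Theorem~\ref{thm:mesh} also has a consequence for regression, one of the uses for which volumetric spanners were proposed. Let $F$ be any bounded function on $K$, and let $f\in\PP_n$ minimize $\|F-f\|_S$. For every $g\in\PP_n$ we have $\|f-g\|_S\le2\|F-g\|_K$, and so
$$\|F-f\|_K\le(1+2C_{d,\delta})\inf_{g\in\PP_n}\|F-g\|_K .$$
Thus, on any compact set, $\lceil(1+\delta)H_K(n)\rceil$ fixed queries give the best uniform approximation up to a factor that does not grow with the degree. We have not determined the best dependence of $C_{d,\delta}$ on $\delta$, or the best power of $\eps$ for complex sets in Corollary~\ref{cor:fine}.

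\appendix

\section{Sparsification of two complex isotropic families}\label{app:bss}

This is the barrier argument of \cite{BSS12}, with the parameters of \cite{BDM14}.

\begin{proof}[Proof of Lemma~\ref{lem:bss}]
Let $Z_x$ be the block diagonal matrix with blocks $a_xa_x^*$ and $b_xb_x^*$, so that $\sum_xZ_x=I_{k+l}$. Put
$$\alpha=\sqrt{k/r},\qquad\beta=\sqrt{(k+l)/r},\qquad\eta=\frac{1+\beta}{1-\alpha}.$$
We start from $\sigma=0$ and increase one weight in each of $r$ rounds. Write $A=\sum_x\sigma_xa_xa_x^*$ and $B=\sum_x\sigma_xZ_x$. The barriers after $j$ rounds are $L_j=j-r\alpha$ and $U_j=\eta(j+r\beta)$. We maintain
$$A\succ L_jI,\quad\tr(A-L_jI)^{-1}\le\alpha,\qquad B\prec U_jI,\quad\tr(U_jI-B)^{-1}\le\beta/\eta .$$
These conditions hold for $j=0$. Suppose they hold for some $j<r$. Since $\alpha<1$, we have $A\succ L_{j+1}I$. Define the positive definite matrices
$$P_0=(A-L_jI)^{-1},\quad P=(A-L_{j+1}I)^{-1},\quad Q_0=(U_jI-B)^{-1},\quad Q=(U_{j+1}I-B)^{-1}.$$
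Let $\Delta=\tr(P-P_0)>0$ and $\Delta'=\tr(Q_0-Q)>0$, and put
$$\mathrm{lo}(x)=\frac{a_x^*P^2a_x}{\Delta}-a_x^*Pa_x,\qquad\mathrm{up}(x)=\frac{\tr(Q^2Z_x)}{\Delta'}+\tr(QZ_x).$$

We first compare the sums of these two quantities. Since $P-P_0=PP_0$, we have $\Delta=\tr(PP_0)$ and $\tr P^2=\Delta+\tr(P^2P_0)$. By Cauchy--Schwarz, $\Delta^2\le\tr(P_0)\tr(P^2P_0)\le\tr(P^2P_0)$. Therefore
$$\sum_x\mathrm{lo}(x)=\frac{\tr P^2}{\Delta}-\tr P\ge1+\Delta-\tr P=1-\tr P_0\ge1-\alpha .$$
Similarly, $\Delta'=\eta\tr(Q_0Q)\ge\eta\tr Q^2$, so
$$\sum_x\mathrm{up}(x)\le\frac1\eta+\tr Q<\frac{1+\beta}\eta=1-\alpha .$$
Hence some $x$ has $\mathrm{lo}(x)>\mathrm{up}(x)\ge0$. Increase $\sigma_x$ by $c=1/\mathrm{lo}(x)$.

For the lower barrier, the Sherman--Morrison formula gives
$$\tr(P^{-1}+c\,a_xa_x^*)^{-1}=\tr P-\frac{a_x^*P^2a_x}{1/c+a_x^*Pa_x}=\tr P-\Delta=\tr P_0 .$$
For the upper barrier, let $Y=c\,Q^{1/2}Z_xQ^{1/2}$. Then $\tr Y\le c\cdot\mathrm{up}(x)<1$. It follows that $Q^{-1}-cZ_x\succ0$ and $(I-Y)^{-1}\preceq I+Y/(1-\tr Y)$. Thus
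$$\tr(Q^{-1}-cZ_x)^{-1}\le\tr Q+\frac{\tr(Q^2Z_x)}{1/c-\tr(QZ_x)}\le\tr Q+\Delta'=\tr Q_0 .$$
So the conditions hold for $j+1$.

After $r$ rounds, $A\succeq r(1-\alpha)I$ and $B\preceq\eta r(1+\beta)I$. Divide all the weights by $r(1-\alpha)$. Then $A\succeq I$ and $B\preceq\eta^2I$. Finally, $\eta\le\gamma(k/r)$ because $l\le k$.
\end{proof}

\end{document}
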